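# Extrapolating the conditional tail moment at most scales without regular variation, with application to reinsurance rating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the conditional tail moment $\theta_{p,\beta}$ of a claim size $X\ge1$ from $n$ independent observations when $p$ is far below $1/n$. No domain of attraction is assumed. Errors are measured on the logarithmic scale, relative to the depth $h=\ln(1/(np))$. They are averaged over $\ln n$ and over $\ln h$, the latter on an interval of length $L\to\infty$. We introduce a Weissman-type estimator without tuning parameters. Its quantile version is consistent in this sense for every distribution with a finite moment of some positive order. Under a bound on $E(X^{1/\gamma})$ with $\gamma\beta<1$, its worst-case proportion of failures for $\theta_{p,\beta}$ tends to $\gamma\beta$, and no estimator does better. If the tail quantile function grows at a rate between the powers $\gamma_-$ and $\gamma_+<1/\beta$, the minimax mean squared error is asymptotic to $\beta^2(\gamma_+-\gamma_-)^2/(2L)$, for depths that are large but negligible against the logarithm of the largest sample size. The same estimator attains this constant. For $\gamma_->0$ we obtain corresponding results for the mean and variance of an excess-of-loss payment.

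## 1 Introduction

A reinsurer often has to price a layer that no recorded claim has reached. Let $X$ be a claim size with distribution function $F$ and tail quantile function $U(t)=\inf\{y:F(y)\ge1-1/t\}$, $t>1$. The relevant risk measures are the Value-at-Risk $U(1/p)$ and the conditional tail moment (CTM)
$$\theta_{p,\beta}=\frac1p\int_0^pU(1/w)^\beta\,dw,\qquad \beta>0,$$
which equals $E(X^\beta\mid X>U(1/p))$ when $F$ is continuous. Goegebeur, Guillou, Pedersen and Qin (2022) estimate the CTM for $p<1/n$ by extrapolating an empirical tail moment in the manner of Weissman (1978). They assume a Pareto-type tail with a second order condition.

Assumptions of this kind underlie the theory of extrapolation; see de Haan and Ferreira (2006) and the review by Engelke, Gnecco and Sabourin (2026). They are also the setting of the minimax bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014). De Valk (2016) obtains consistency on the logarithmic scale at very small $p$ by replacing the classical tail limit with a different one. In each case the tail is required to settle down to a limiting shape. Without any restriction, even the density of the sample maximum cannot be estimated consistently (Beirlant and Devroye, 1999).

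In this paper we ask how much extrapolation remains possible when the tail is only known not to grow too fast. Call $h=\ln(1/(np))$ the *depth* of the extrapolation. For a heavy tail, the sample maximum misses $\ln U(1/p)$ by an amount of order $h$, and so does extrapolation with a wrong exponent. We say that extrapolation succeeds when the logarithmic error is $o(h)$. Pairs $(n,p)$ are counted uniformly in $\ln n$ and $\ln h$. We prove three results about one explicit estimator.

* For the Value-at-Risk, extrapolation succeeds at almost all pairs $(n,p)$ as soon as $X$ has a finite moment of some positive order (Theorem 2.1).
* For the CTM, a finite moment of order $1/\gamma>\beta$ guarantees success at an asymptotic proportion $1-\gamma\beta$ of the pairs. No estimator can guarantee more (Theorem 2.2).
* Under power bounds on the growth of $U$, the CTM is also recovered at almost all pairs, and the estimator is asymptotically minimax, including the constant (Theorems 2.3 and 2.4).

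These conclusions are weaker than the classical ones. They concern logarithms, they hold on average, and the rate is slow. The lower bounds show that none of these features can be avoided under growth assumptions alone. The estimator can also be used as a safeguard for a classical estimator, whose limit theory is then preserved for $np\to0$ under the second order condition (Proposition 2.2). The paper is theoretical and contains no numerical study.

The principle behind the results is that a bounded function cannot oscillate at many scales at once. In analysis this is quantitative differentiation (Dorronsoro, 1985). In learning theory it underlies selective prediction: Drucker (2013) and Qiao and Valiant (2019) show that a forecaster who chooses the window can predict an average of an arbitrary bounded sequence of length $m$ with optimal squared error of order $1/\ln m$. These works are the closest to ours in method, and the order $1/L$ below is the analogue of theirs. The kernel we use is the case $H=1$ of the prediction kernel of fractional Brownian motion (Gripenberg and Norros, 1996). To our knowledge, the application to tail extrapolation, the two exact constants and the least favourable distributions are new.

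Section 2 treats the CTM and Section 3 the excess-of-loss premium. All proofs are in Section 4.

## 2 Conditional tail moment

Let $X_1,\dots,X_n$, $n\ge3$, be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. We assume $X\ge1$ throughout. Replacing $X$ by $\max(X,1)$ achieves this and does not change the targets once $U(1/p)\ge1$.

Consider the decreasing probability density
$$K(x)=\int_0^1\frac{\sqrt{y/x}}{\pi(x+y)}\,dy=\frac2\pi\left(\frac1{\sqrt x}-\arctan\frac1{\sqrt x}\right),\qquad x>0,$$
and put $K(x)=0$ for $x\le0$. For $h=\ln(1/(np))\ge1$ let $b=\min(h,\ln n)$, and define
$$\widehat\gamma=\frac{\sum_{j=1}^{n-1}K\big(\ln(j+1)/b\big)\,(\ln X_{n-j+1,n}-\ln X_{n-j,n})}{\sum_{j=1}^{n-1}K\big(\ln(j+1)/b\big)/j},$$
$$\widehat U(1/p)=X_{n,n}\,(np)^{-\widehat\gamma},\qquad\widehat\theta_{p,\beta}=\widehat U(1/p)^\beta .$$
Thus $\widehat\gamma$ is a weighted mean of the scaled log-spacings, as in Csörgő, Deheuvels and Mason (1985). Here, however, the kernel acts on the logarithm of the rank, and the bandwidth is determined by the depth. No threshold has to be chosen.

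We now specify how pairs $(n,p)$ are counted. Fix an integer $N$ and numbers $h_1,h_2$ with
$$1\le h_1<h_2\le S:=\ln(N/3),\qquad L:=\ln(h_2/h_1)\ge1 .$$
Let $s$ be uniform on $I=[\ln3,\ln N)$ and, independently, let $\ln h$ be uniform on $[\ln h_1,\ln h_2]$. Put $n=\lfloor e^s\rfloor$ and $p=e^{-h}/n$. The symbols $\mathbf P$ and $\mathbf E$ refer jointly to $(s,h)$ and the sample, while $P$ and $E$ refer to a fixed pair. In limit statements $h_1$ and $h_2$ may depend on $N$. The largest choice, $h_1=1$ and $h_2=S$, gives $L\sim\ln\ln N$.

The first result holds for every distribution on $[1,\infty)$.

**Theorem 2.1** *Let $\Gamma_N=\ln U(N^2)/\ln N^2$. There is an absolute constant $C$ such that, for every $F$ and every $\varepsilon>0$,*
$$\mathbf P\left(\left|\ln\frac{\widehat U(1/p)}{U(1/p)}\right|>\varepsilon h\right)\le\frac C{\sqrt L}\left(1+\frac{\Gamma_N}\varepsilon\right).$$
*In particular, the left-hand side tends to zero as $L\to\infty$ if $X$ has a finite moment of some positive order.*

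The CTM is harder, because it can be dominated by claims that are much rarer than $p$. The next theorem determines exactly how often this prevents estimation. Here and below, $\widetilde\theta$ ranges over all estimators, which may depend on $n$, $p$, the averaging scheme and the class of distributions.

**Theorem 2.2** *Let $0<\gamma<1/\beta$ and $M>1$, and let $\mathcal M$ be the class of distributions on $[1,\infty)$ with $E(X^{1/\gamma})\le M$. For every $\varepsilon>0$, as $L\to\infty$,*
$$\sup_{F\in\mathcal M}\mathbf P\left(\left|\ln\frac{\widehat\theta_{p,\beta}}{\theta_{p,\beta}}\right|>\varepsilon h\right)\to\gamma\beta,\qquad
\inf_{\widetilde\theta}\sup_{F\in\mathcal M}\mathbf P\left(\left|\ln\frac{\widetilde\theta}{\theta_{p,\beta}}\right|>\varepsilon h\right)\to\gamma\beta .$$

The exceptional proportion disappears if the growth of $U$ is bounded from every starting level.

**Condition (G).** For some $0\le\gamma_-\le\gamma_+<1/\beta$ and $c\ge1$,
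$$c^{-1}x^{\gamma_-}\le\frac{U(tx)}{U(t)}\le c\,x^{\gamma_+},\qquad t>1,\ x\ge1 .$$

Let $\mathcal G=\mathcal G(\gamma_-,\gamma_+,c)$ be this class, and put $\Delta=\gamma_+-\gamma_-$. The left inequality is automatic when $\gamma_-=0$. By Potter's bounds, every Pareto-type distribution with index below $1/\beta$ satisfies (G), with $\Delta$ arbitrarily small. But (G) does not ask for any limit to exist. The slope of the Pareto quantile plot may move arbitrarily within $[\gamma_-,\gamma_+]$, and $F$ may have atoms and gaps.

We use the risk
$$R(\widetilde\theta,F)=\mathbf E\left[\left(\frac1h\ln\frac{\widetilde\theta}{\theta_{p,\beta}}\right)^2\right].$$
To analyse it, let $\psi=K-\mathbf 1_{(-1,0)}$, and write $f_h(x)=f(x/h)/h$ for any function $f$. Then
$$\psi_h*a(s)=\int_0^\infty K_h(x)a(s-x)\,dx-\frac1h\int_s^{s+h}a(u)\,du$$
is the error made in predicting a future average of $a$ from its past. These errors satisfy an exact identity.

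**Lemma 2.1** *For every $a\in L^2(\mathbb R)$,*
$$\int_0^\infty\!\!\int_{\mathbb R}\big(\psi_h*a(s)\big)^2\,ds\,\frac{dh}h=2\int_{\mathbb R}a(u)^2\,du .$$

Applied to the local slope of the Pareto quantile plot, the identity bounds the total error over all depths.

**Theorem 2.3** *There is a constant $C$, depending only on $\beta,\gamma_+$ and $c$, such that*
$$\sup_{F\in\mathcal G}\sqrt{L\,R(\widehat\theta_{p,\beta},F)}\le\frac{\beta\Delta}{\sqrt2}+C\left\{h_1^{-1/2}+(h_2/S)^{1/4}\right\}.$$

The leading constant cannot be improved. A single prior distribution is least favourable at all sample sizes and depths simultaneously.

**Theorem 2.4** *Let $\Delta>0$, $h_1\to\infty$ and $L\to\infty$. There are probability distributions $\nu$ on $\mathcal G$, depending on $h_1$ and $h_2$, such that*
$$\left\{\int E_F\left[\left(\frac1h\ln\frac{\widetilde\theta}{\theta_{p,\beta}}\right)^2\right]\nu(dF)\right\}^{1/2}\ge(1-o(1))\frac{\beta\Delta}{\sqrt{2L}}-\frac Ch,$$
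*uniformly in $n\ge3$, $h\in[h_1,h_2]$ and $\widetilde\theta$. The constant $C$ depends only on $\beta\gamma_+$.*

**Corollary 2.1** *If $\Delta>0$, $h_1\to\infty$, $L\to\infty$ and $h_2=o(\ln N)$, then*
$$\inf_{\widetilde\theta}\sup_{F\in\mathcal G}R(\widetilde\theta,F)\sim\sup_{F\in\mathcal G}R(\widehat\theta_{p,\beta},F)\sim\frac{\beta^2(\gamma_+-\gamma_-)^2}{2L}.$$

The estimator does not involve $\gamma_-$, $\gamma_+$ or $c$, so it is asymptotically minimax over all these classes at once. If also $h_1^2/L\to\infty$, Theorem 2.4 shows that no other fixed weighting of the pairs with $h\in[h_1,h_2]$ has an asymptotically smaller minimax risk.

Next we show that the classical estimator does not have this property, and that both averages are needed. With $\widehat\gamma_k^H$ the Hill (1975) estimator, the Hill-based estimator of Goegebeur et al. (2022) is
$$\widehat\theta^H=\left(\frac1k\sum_{j=1}^kX_{n-j+1,n}^\beta\right)\left(\frac k{np}\right)^{\beta\widehat\gamma_k^H}.$$

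**Proposition 2.1** *Let $\Delta>0$ and $h_1\to\infty$. The maximal risk over $\mathcal G$ stays bounded away from zero*

*(i) for $\widehat\theta^H$, with any non-random choice $k=k(n,p)\in\{1,\dots,n-1\}$;*

*(ii) for every estimator, if the average over $n$ is replaced by a single value of $n$;*

*(iii) for every estimator, if the average over $h$ is replaced by a single value $h\ge h_1$.*

Under a second order condition, classical estimators are much more precise than $\widehat\theta_{p,\beta}$. The two guarantees can be combined. Given any estimator $\widetilde\theta$, let $\theta^*$ be the point closest to $\widetilde\theta$ in the interval with endpoints $\widehat\theta_{p,\beta}\exp(\pm hb^{-1/3})$.

**Proposition 2.2** *Theorem 2.2 and Corollary 2.1 hold with $\theta^*$ in place of $\widehat\theta_{p,\beta}$. Moreover, suppose that $t^{-\gamma}U(t)$ has a finite positive limit, where $0<\gamma<1/\beta$. If $n\to\infty$, $np\to0$ and $\widetilde\theta/\theta_{p,\beta}\to1$ in probability, then $P(\theta^*=\widetilde\theta)\to1$.*

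The assumption on $U$ follows from the usual second order condition with $\rho<0$. For $np\to0$, the limit theorem of Goegebeur et al. (2022) therefore remains valid for the safeguarded version of their estimator.

## 3 Premium calculation: the excess-of-loss payment

With retention $U(1/p)$, the reinsurer pays $(X-U(1/p))_+$. Write
$$\Pi_\beta(p)=E\big[(X-U(1/p))_+^\beta\big],\qquad V(p)=\Pi_2(p)-\Pi_1(p)^2 .$$
The net premium is $\Pi_1(p)$. The standard deviation premium with a fixed loading $\lambda>0$ is $\Pi_1(p)+\lambda\sqrt{V(p)}$. Bounded factors do not affect our criteria, so the following simple estimators suffice.

| Target | Estimator | Restriction | Constant $\tau$ |
|---|---|---|---|
| $\Pi_\beta(p)$ | $p\,\widehat U(1/p)^\beta$ | $\gamma_+<1/\beta$ | $\beta^2\Delta^2/2$ |
| $V(p)$ | $p\,\widehat U(1/p)^2$ | $\gamma_+<1/2$ | $2\Delta^2$ |
| $\Pi_1(p)+\lambda\sqrt{V(p)}$ | $\sqrt p\,\widehat U(1/p)$ | $\gamma_+<1/2$ | $\Delta^2/2$ |

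The risk is defined as in Section 2, with the target in place of $\theta_{p,\beta}$.

**Theorem 3.1** *Let $0<\gamma_-<\gamma_+$, $h_1\to\infty$, $L\to\infty$ and $h_2=o(\ln N)$. In each row of the table, the minimax risk over $\mathcal G$ and the maximal risk of the stated estimator are both asymptotic to $\tau/L$.*

The upper growth bound can again be replaced by a moment condition, at the price of an exceptional proportion of pairs.

**Corollary 3.1** *Suppose that the left inequality in (G) holds with some $\gamma_->0$, and that $E(X^{1/\gamma})<\infty$ for some $0<\gamma<1/\beta$. For every $\varepsilon>0$,*
$$\limsup_{L\to\infty}\mathbf P\left(\left|\ln\frac{p\,\widehat U(1/p)^\beta}{\Pi_\beta(p)}\right|>\varepsilon h\right)\le\gamma\beta .$$
*For $\beta=2$ the same holds with $V(p)$ in place of $\Pi_2(p)$.*

## 4 Proofs

Put $q(u)=\ln U(e^u)$ for $u>0$. This function is non-negative, non-decreasing and left-continuous, and every such function arises from a distribution on $[1,\infty)$. We may take $\ln X_i=q(E_i)$, where the $E_i$ are independent standard exponential variables. Order them as $E_{(1)}\ge\dots\ge E_{(n)}$.

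The number of $E_i$ exceeding $u>0$ has mean $ne^{-u}$ and variance at most $ne^{-u}$. The inequalities of Markov and Chebyshev therefore give
$$P\big(|E_{(j)}-(s-\ln j)|>x\big)\le Ce^{-x},\qquad x\ge0,\quad1\le j\le n=\lfloor e^s\rfloor.\tag{1}$$
We shall also use $\max(s-1,s/2)\le\ln n\le s$, together with
$$K'(x)=-\frac1{\pi x^{3/2}(1+x)},\qquad K(x)\le C\min(x^{-1/2},x^{-3/2}).\tag{2}$$
The normalised quantile error is
$$\mathcal E=\frac1h\ln\frac{\widehat U(1/p)}{U(1/p)}=\widehat\gamma-\frac{q(\ln n+h)-q(E_{(1)})}h .$$

**Proof of Lemma 2.1.** Let $g_0(x)=x^{-1/2}\mathbf 1_{\{x>0\}}$. For $x,y>0$,
$$\int_0^x\frac{\sqrt y\,dt}{\pi(t+y)\sqrt{t(x-t)}}=\frac1{\sqrt{x+y}} .$$
Integrating over $y\in(0,1)$ shows that $K*g_0=\mathbf 1_{(-1,0)}*g_0$ on $(0,\infty)$. Hence, almost everywhere,
$$\psi*g_0(x)=\chi(x):=-2\sqrt{1+x}\;\mathbf 1_{(-1,0)}(x).$$
Take Laplace transforms at $z$ with $\operatorname{Re}z>0$. The transform of $g_0$ is $\sqrt{\pi/z}$. Since $\psi$ is integrable and supported in $[-1,\infty)$, we may let $z\to i\xi\ne0$. For the Fourier transforms this gives $\pi|\mathcal F\psi(\xi)|^2/|\xi|=|\mathcal F\chi(\xi)|^2$. By Plancherel's theorem,
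$$\int_0^\infty|\mathcal F\psi(\xi)|^2\frac{d\xi}\xi=\int\chi(x)^2\,dx=2 .$$
Finally, $\mathcal F(\psi_h*a)(\xi)=\mathcal F\psi(h\xi)\,\mathcal Fa(\xi)$ and $|\mathcal F\psi|$ is even. The theorems of Plancherel and Tonelli give the result. ∎

The following lemma compares the estimator with this deterministic filter.

**Lemma 4.1** *Let $Q:\mathbb R\to\mathbb R$ be non-decreasing and Lipschitz, with derivative $a$. Let $1\le h\le t\le\ln n$, and put*
$$\delta=h^{-1/2}+(h/t)^{1/2},\qquad w_j=K_h(\ln(j+1)),$$
$$r_0=q(\ln n+h)-Q(s+h),\qquad r_j=q(E_{(j)})-Q(s-\ln j),\quad j\ge1.$$
*There is a function $\kappa\ge0$, depending only on $h$ and $t$, with $\int\kappa\le C\delta$, such that*
$$|\mathcal E-\psi_h*a(s)|\le C\Big\{\kappa*a(s)+\frac{|r_0|+|r_1|}{\sqrt h}+\sum_{j=2}^{n-1}(w_{j-1}-w_j)|r_j|+K_h(t)|r_n|\Big\}.\tag{3}$$
*Moreover $K_h(t)\le w_1\le Ch^{-1/2}$. The constants are absolute.*

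**Proof.** The last claim follows from (2). Here $b=h$, so $\widehat\gamma=A/B$ with
$$A=\sum_{j<n}w_j\{q(E_{(j)})-q(E_{(j+1)})\},\qquad B=\sum_{j<n}w_j/j .$$
Let $K^*$ equal $w_j$ on $[\ln j,\ln(j+1))$ for $j<n$, and zero elsewhere. Summation by parts gives
$$A=K^**a(s)+w_1r_1-\sum_{j=2}^{n-1}(w_{j-1}-w_j)r_j-w_{n-1}r_n,\tag{4}$$
and $w_{n-1}\le K_h(t)$. Since $|1/j-\ln(1+1/j)|\le j^{-2}$,
$$\Big|B-\int K^*\Big|\le Ch^{-1/2}.\tag{5}$$
For $x>0$, monotonicity of $K$ yields
$$0\le K_h(x)-K^*(x)\le\kappa_0(x):=K_h(x)-K_h(x+1)+K_h(x)\mathbf 1_{\{x\ge t\}} .$$
Put $\kappa_0=0$ on $(-\infty,0]$. By (2), $\int\kappa_0=\int_0^1K_h+\int_t^\infty K_h\le C\delta$. Thus $|B-1|\le C\delta$. Also
$$B\ge\int K^*\ge\int_0^hK_h(x+1)\,dx\ge K(2).$$
Since
$$\mathcal E-\psi_h*a(s)=A/B-K_h*a(s)+(r_1-r_0)/h,$$
we obtain (3) with $\kappa=\kappa_0+\delta K_h$. ∎

**Proof of Theorem 2.1.** We have $\ln n+h\le2\ln N$, and $P(E_{(1)}>2\ln N)\le1/N\le L^{-1/2}$. We may therefore replace $q(u)$ by $q(\min(u,2\ln N))$. Extend this function by zero to $u\le0$. The measure $dq$ then has total mass $m=2\Gamma_N\ln N\le4\Gamma_NS$. Take
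$$Q(u)=\int_u^{u+1}q(v)\,dv,\qquad a(u)=q(u+1)-q(u).$$
The function $a$ is bounded and compactly supported, and $\int a=m$.

*The main term.* We use the vector-valued Calderón–Zygmund theorem (Benedek, Calderón and Panzone, 1962), in the following form. Let $\mathbb H$ be a Hilbert space and let $T:L^2(\mathbb R)\to L^2(\mathbb R;\mathbb H)$ be bounded. Suppose that, off the support of its argument, $T$ is convolution with a kernel $\mathbf k$ satisfying
$$\sup_y\int_{|x|>2|y|}\|\mathbf k(x-y)-\mathbf k(x)\|_{\mathbb H}\,dx<\infty .$$
Then $\{s:\|Ta(s)\|_{\mathbb H}>z\}$ has Lebesgue measure at most $C\|a\|_1/z$.

Take $\mathbb H=L^2((0,\infty),dh/h)$ and $\mathbf k(x)=(\psi_h(x))_{h>0}$. Lemma 2.1 gives boundedness on $L^2$. For $|x|>2|y|$ and $\mu=1-y/x$,
$$\|\mathbf k(x-y)-\mathbf k(x)\|_{\mathbb H}^2=\frac1{x^2}\int_0^\infty\{\psi(\pm\mu v)-\psi(\pm v)\}^2v\,dv\le\frac{C|y|}{|x|^3},$$
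where $\pm$ is the sign of $x$. Indeed, for $x<0$ the integral equals $|\mu^{-2}-1|/2$, and for $x>0$ it is at most $C(\mu-1)^2$ by (2). So the theorem applies, and $G(s)=\|(\psi_h*a(s))_h\|_{\mathbb H}$ satisfies $\mathbf P(G(s)>z)\le C\Gamma_N/z$. Chebyshev's inequality in the variable $h$ now gives
$$\mathbf P\big(|\psi_h*a(s)|>\varepsilon/2\big)\le\mathbf E\min\left(1,\frac{4G(s)^2}{\varepsilon^2L}\right)\le\int_0^1\frac{C\Gamma_N}{\varepsilon\sqrt{Lv}}\,dv\le\frac{C\Gamma_N}{\varepsilon\sqrt L}.\tag{6}$$

*The remainder.* Put $t=S/\sqrt L$. The pairs with $s<2t$ or $h>t$ have probability at most $3/\sqrt L$. Lemma 4.1 applies to all the other pairs. By (1),
$$E|r_j|\le C\int e^{-|u-s+\ln j|}\,dq(u),\qquad |r_0|\le C\int e^{-|u-s-h|}\,dq(u).$$
Each right-hand side has integral at most $Cm$ over $s\in\mathbb R$. The weights $w_j$ do not depend on $s$, and $\sum_{j\ge2}(w_{j-1}-w_j)=w_1$. Also $\int\kappa*a\le C\delta m$. For fixed $h\le t$, the first three terms in (3) therefore contribute at most $C\Gamma_N\delta$ after taking expectations and averaging over $s$. Since $|r_n|\le m$, the last term is at most
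$$Ch^{1/2}t^{-3/2}m\le C\Gamma_N\sqrt L\,\delta .$$
Now $L^{-1}\int_1^t\delta\,dh/h\le4/L$. Hence the mean of $|\mathcal E-\psi_h*a(s)|$, restricted to the retained pairs, is at most $C\Gamma_N/\sqrt L$. Markov's inequality and (6) prove the stated bound.

Finally, if $E(X^{1/\gamma})\le M$, then $U(t)\le(Mt)^\gamma$, so $\Gamma_N$ is bounded. ∎

**Proof of Theorem 2.2.** Note that $S\ge e^L\to\infty$. It suffices to prove the upper bound for $\widehat\theta_{p,\beta}$ and the lower bound for all estimators. Put
$$\Theta(u)=\theta_{e^{-u},\beta}=e^u\int_u^\infty e^{\beta q(v)-v}\,dv,\qquad D(u)=\ln\Theta(u)-\beta q(u)\ge0 .$$

*Upper bound.* Almost everywhere, $(\ln\Theta)'=1-e^{-D}\in[0,1]$. We have $\Theta(0)\ge1$, and Jensen's inequality gives $\Theta(T)\le(Me^T)^{\gamma\beta}$. Thus
$$\int_0^T\big(1-e^{-D(u)}\big)\,du\le\gamma\beta(T+\ln M).$$
Since $\ln\Theta$ is 1-Lipschitz and $q$ is monotone, $D(\ln n+h)\le D(s+h-1)+1$. Using $\mathbf Eh\le S/L$, we find for fixed $z>0$ that
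$$\mathbf P\big(D(\ln n+h)>z+1\big)\le\frac{\gamma\beta(\ln N+S/L+\ln M)}{S(1-e^{-z})}\to\frac{\gamma\beta}{1-e^{-z}} .$$
Now
$$h^{-1}\ln(\widehat\theta_{p,\beta}/\theta_{p,\beta})=\beta\mathcal E-D(\ln n+h)/h .$$
Under $\mathbf P$ we have $h\to\infty$ in probability, and $\mathcal E\to0$ in probability uniformly over $\mathcal M$ by Theorem 2.1. Letting $z\to\infty$ proves the upper bound.

*Lower bound.* Fix a small $\eta>0$ with $1/(1-\eta)<M$, and put $\ell=S/L\to\infty$. Let $J_1,J_2,\dots$ be independent and uniform on $[\gamma(1-3\eta)\ell,\gamma(1-2\eta)\ell]$. Define a random continuous distribution by
$$q(u)=\gamma\eta u+\sum_{j\ge1:\ j\ell<u}J_j .$$
It belongs to $\mathcal M$ for large $L$, because
$$E(X^{1/\gamma})\le\int_0^\ell e^{-(1-\eta)u}\,du+\int_\ell^\infty e^{-\eta u}\,du\to\frac1{1-\eta}.$$

Consider the pairs with $h\le\ell/L$ and
$$j\ell-\gamma\beta(1-3\eta)\ell\le s\le j\ell-\eta\ell\quad\text{for some }j .$$
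Since $\mathbf P(h>\ell/L)\le2\ln L/L$ and $S/\ell\to\infty$, their probability tends to $\gamma\beta(1-3\eta)-\eta$.

For such a pair and large $L$, the point $u=\ln n+h$ satisfies $0<j\ell-u\le\beta J_j$. For $v>j\ell$ we have $0\le q(v)-q(j\ell)-J_j\le\gamma(v-j\ell)$. Split the integral defining $\Theta(u)$ at $j\ell$. The first part contributes at most $e^{\beta q(j\ell)}$, which is no more than the contribution of the second. Therefore
$$\ln\theta_{p,\beta}=\beta J_j+\beta q(j\ell)-(j\ell-u)+O(1),$$
with a uniformly bounded remainder.

Outside the event $E_{(1)}>j\ell$, which has probability at most $e^{-\eta\ell}$, both the sample and $q(j\ell)$ are determined by the $E_i$ and $J_1,\dots,J_{j-1}$. Given these variables, an error of at most $\varepsilon h$ forces $J_j$ into an interval of length $(2\varepsilon h+C)/\beta=o(\ell)$. This has probability $o(1)$. The prior mean of the failure probability is thus at least $\gamma\beta(1-3\eta)-\eta-o(1)$. Let $\eta\downarrow0$. ∎

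**Proof of Theorem 2.3.** Under (G),
$$1\le\frac{\theta_{p,\beta}}{U(1/p)^\beta}\le\frac{c^\beta}{1-\beta\gamma_+}.\tag{7}$$
Hence $h^{-1}\ln(\widehat\theta_{p,\beta}/\theta_{p,\beta})=\beta\mathcal E+O(1/h)$, and it suffices to bound $\mathcal E$.

Let $f(x)=\max(\gamma_-x,\gamma_+x)$. Condition (G) says that $q(v)-q(u)\le\ln c+f(v-u)$ for all $u,v>0$. Define
$$Q(v)=\inf_{u>0}\{q(u)+f(v-u)\},\qquad v\in\mathbb R .$$
Then $q-\ln c\le Q\le q$ on $(0,\infty)$. Since $f$ is subadditive, $Q(v)-Q(u)\le f(v-u)$ for all real $u,v$. Thus $a=Q'$ takes values in $[\gamma_-,\gamma_+]$.

By (1), $E(r_j^2)\le C$ for all $j\ge0$. Lemma 4.1 with $t=\ln n$ gives, for $h\le\ln n$,
$$E\big[(\mathcal E-\psi_h*a(s))^2\big]\le C\{1/h+\min(1,h/s)\}.\tag{8}$$
This also holds for $h>\ln n$. Indeed, $E[(\mathcal E-\widehat\gamma)^2]\le C$ at every depth, by (1) and (G). So (8) at depth $\ln n$ gives $E(\widehat\gamma^2)\le C$, and $\widehat\gamma$ does not change at larger depths.

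Put $a_0=\{a-(\gamma_-+\gamma_+)/2\}\mathbf 1_I$, and let $d(s)\le s$ be the distance from $s$ to the complement of $I$. Since $\int\psi=0$, (2) gives
$$|\psi_h*a(s)-\psi_h*a_0(s)|\le\Delta\int_{|x|\ge d(s)}|\psi_h(x)|\,dx\le C\min(1,h/d(s))^{1/2}.$$
Combining this with (8) and $\min(1,x)\le\sqrt x$, we obtain
$$L\,\mathbf E\big[(\mathcal E-\psi_h*a_0(s))^2\big]\le\frac CS\int_{h_1}^{h_2}\!\!\int_I\left(\frac1h+\sqrt{\frac h{d(s)}}\right)ds\,\frac{dh}h\le C\left(\frac1{h_1}+\sqrt{\frac{h_2}S}\right).$$
By Lemma 2.1,
$$L\,\mathbf E\big[(\psi_h*a_0(s))^2\big]\le\frac2S\int a_0^2\le\frac{\Delta^2}2 .$$
Minkowski's inequality completes the proof. ∎

**Proof of Theorem 2.4.** The local slope will switch between $\gamma_-$ and $\gamma_+$ according to the sign of a Gaussian process whose variance is spread over all the relevant scales.

*The prior.* Put
$$t_0=h_1/L,\qquad t_1=h_2L,\qquad\Lambda=\ln(t_1/t_0)\sim L,\qquad\varphi(t)=\frac\pi{2\Lambda}\ln\frac t{t_0},$$
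and
$$g(t)=\left(\frac{\pi\sin\varphi(t)}{2\Lambda t}\right)^{1/2}\mathbf 1_{[t_0,t_1]}(t).$$
Then $\int_t^\infty g^2=\cos\varphi(t)$ for $t\in[t_0,t_1]$. In particular $\int g^2=1$. Since $\cot x\le1/x$ on $(0,\pi/2]$, the function $g$ is non-increasing on $[et_0,\infty)$.

Let $W$ be a two-sided Brownian motion, and let $\mathcal W_\sigma$ be generated by its increments before time $\sigma$. Take a measurable version of the stationary standard Gaussian process $Z(u)=\int g(u-v)\,dW(v)$. Define
$$q(u)=\gamma_-u+\Delta\int_0^u\mathbf 1_{\{Z(v)>0\}}\,dv .$$
The resulting distribution satisfies (G) with $c=1$. Let $\nu$ be its law.

*The prediction variance.* For $\sigma\in\mathbb R$ and $H\in[h_1/2,h_2]$, let $J=\int_0^H\mathbf 1_{\{Z(\sigma+x)>0\}}\,dx$. We claim that, uniformly in $\sigma$ and $H$,
$$E\operatorname{Var}(J\mid\mathcal W_\sigma)\ge(1-o(1))\frac{H^2}{2L}.\tag{9}$$
Construct $Z'$ and $J'$ by resampling the increments of $W$ after $\sigma$. The left-hand side of (9) equals $E(J^2)-E(JJ')$. Put
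$$\rho_0(x,y)=\int_0^\infty g(x+v)g(y+v)\,dv,\qquad\rho_1(x,y)=\int_0^\infty g(x-v)g(y-v)\,dv .$$
The correlation of $Z(\sigma+x)$ with $Z'(\sigma+y)$ is $\rho_0$, and its correlation with $Z(\sigma+y)$ is $\rho_0+\rho_1$. By Sheppard's formula, two jointly Gaussian standard variables with correlation $\rho$ are both positive with probability $1/4+(\arcsin\rho)/(2\pi)$. Therefore
$$E\operatorname{Var}(J\mid\mathcal W_\sigma)=\frac1{2\pi}\int_0^H\!\!\int_0^H\{\arcsin(\rho_0+\rho_1)-\arcsin\rho_0\}\,dx\,dy .$$

For large $L$ we have $et_0\le H\le t_1/2$. By monotonicity of $g$, for $x,y\in[0,H]$,
$$\rho_0(x,y)\ge\int_H^\infty g(v+H)^2\,dv=\cos\varphi(2H).$$
Since $\rho_1\ge0$ and the derivative of $\arcsin$ increases on $[0,1)$, the integrand is at least $\rho_1(x,y)/\sin\varphi(2H)$.

Fix $\eta\in(0,1/9)$. For large $L$ we have $\eta H\ge t_0$, and
$$\begin{aligned}\int_0^H\!\!\int_0^H\rho_1\,dx\,dy=\int_0^H\Big(\int_0^tg\Big)^2dt&\ge\frac{\pi\sin\varphi(\eta H)}{2\Lambda}\int_0^H4\big(\sqrt t-\sqrt{\eta H}\big)_+^2\,dt\\&\ge\frac{\pi H^2\sin\varphi(\eta H)}\Lambda\,(1-3\sqrt\eta).\end{aligned}$$
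By concavity of the sine and $2H/t_0\ge L$,
$$\frac{\sin\varphi(\eta H)}{\sin\varphi(2H)}\ge\frac{\varphi(\eta H)}{\varphi(2H)}\ge1-\frac{\ln(2/\eta)}{\ln L}.$$
Letting $L\to\infty$ and then $\eta\downarrow0$ proves (9).

*Reduction to prediction.* Take $\sigma=\ln n+\sqrt h$ and $H=h-\sqrt h$. Then $q(\ln n+h)$ is the sum of $\Delta J$ and a $\mathcal W_\sigma$-measurable variable. The event $\{E_{(1)}\le\sigma\}$ is independent of $W$ and has probability at least $1-e^{-\sqrt h}$. On this event, given the $E_i$, the sample is $\mathcal W_\sigma$-measurable. By (9), every estimator of $\beta q(\ln n+h)$ therefore has Bayes mean squared error at least
$$(1-o(1))\,\beta^2\Delta^2h^2/(2L).$$
The result follows from (7) with $c=1$ and Minkowski's inequality. ∎

**Proof of Corollary 2.1.** The upper bound is Theorem 2.3. For the lower bound, write the right-hand side in Theorem 2.4 as $x-C/h$. Since $(x-C/h)_+^2\ge x^2-2Cx/h$, averaging over $(s,h)$ gives
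$$L\sup_{F\in\mathcal G}R(\widetilde\theta,F)\ge Lx^2-2Cx/h_1\to\beta^2\Delta^2/2 .\qquad∎$$

**Proof of Proposition 2.1.** (i) Let $q(0)=0$, and choose the slopes of $q$ on the intervals $[i,i+1)$ independently and uniformly from $\{\gamma_-,\gamma_+\}$. We have
$$\widehat\gamma_k^H=\frac1k\int_{E_{(k+1)}}^\infty\#\{i:E_i>u\}\,q'(u)\,du .$$
The $k$ excesses over $E_{(k+1)}$ are distributed as an ordered standard exponential sample. The probability that at least half of them exceed $1/2$ is thus at least $2e^{-1/2}-1>1/5$. Condition on values of the $E_i$ in this event.

Some interval $[i,i+1)$ meets $[E_{(k+1)},E_{(k+1)}+1/2]$ in a set of length at least $1/4$. Raising its slope from $\gamma_-$ to $\gamma_+$ increases $\widehat\gamma_k^H$ by at least $\Delta/8$. It increases the logarithms of the empirical tail moment and of $\theta_{p,\beta}$ by amounts in $[0,\beta\Delta]$. Hence $\ln(\widehat\theta^H/\theta_{p,\beta})$ changes by at least $\beta\Delta(h/8-1)$. For $h_1>8$ the Bayes risk is therefore at least $\beta^2\Delta^2(1/8-1/h_1)^2/20$.

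(ii) Let the slope of $q$ be $\gamma_-$ up to $\ln n+\sqrt{h_1}$, and either $\gamma_-$ or $\gamma_+$ afterwards. The two samples coincide with probability at least $1-e^{-\sqrt{h_1}}$. The two values of $h^{-1}\ln\theta_{p,\beta}$ differ by $\beta\Delta+o(1)$, uniformly in $h\ge h_1$. The maximal risk is at least $\beta^2\Delta^2/4-o(1)$.

(iii) Choose independent slopes as in (i), now on intervals of length $h/3$. For each $n$, one of these intervals lies inside $[\ln n+h/3,\ln n+h]$. With probability at least $1-e^{-h/3}$, no $E_i$ reaches it. Changing its slope changes $\ln\theta_{p,\beta}$ by $\beta\Delta h/3$. The Bayes risk is at least $\beta^2\Delta^2/36-o(1)$. ∎

**Proof of Proposition 2.2.** By construction,
$$h^{-1}|\ln(\theta^*/\widehat\theta_{p,\beta})|\le b^{-1/3},\qquad L\,\mathbf E(b^{-2/3})\le C\big(h_1^{-2/3}+h_2/S\big).$$
The second bound uses $b\ge1$ and $\mathbf P(\ln n<h\mid h)\le2h/S$. This proves the first statement.

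For the second, $q(u)-\gamma u$ is bounded on $(0,\infty)$. Apply (4) and (5) with $s=\ln n$, with $Q(u)=\gamma u$, and with $b$ in place of $h$. Together with (1), they give $\widehat\gamma-\gamma=O_P(b^{-1/2})$. Hence $\ln(\widehat\theta_{p,\beta}/\theta_{p,\beta})=O_P(hb^{-1/2})$. Since $b\to\infty$ and $hb^{-1/3}\to\infty$, we get $\ln(\widetilde\theta/\widehat\theta_{p,\beta})=o_P(hb^{-1/3})$. So $\widetilde\theta$ lies in the interval with probability tending to one. ∎

**Proof of Theorem 3.1.** We have
$$\Pi_\beta(p)=p\int_0^\infty\{U(e^v/p)-U(1/p)\}^\beta e^{-v}\,dv .$$
The left inequality in (G) gives
$$c_0\,p\,U(1/p)^\beta\le\Pi_\beta(p)\le p\,\theta_{p,\beta},\qquad c_0=\int_0^\infty(c^{-1}e^{\gamma_-v}-1)_+^\beta e^{-v}\,dv>0.\tag{10}$$
By the Cauchy–Schwarz inequality, $\Pi_1(p)^2\le p\,\Pi_2(p)$, so
$$(1-p)\Pi_2(p)\le V(p)\le\Pi_2(p).\tag{11}$$
Recall that $p\le1/(3e)$. By (7), (10) and (11), the three targets lie within constant factors of $pU(1/p)^\beta$, $pU(1/p)^2$ and $\sqrt p\,U(1/p)$, respectively, uniformly over $\mathcal G$. The proofs of Theorems 2.3 and 2.4 use the target only through the corresponding property (7). They therefore apply, as does Corollary 2.1, with exponents $\beta$, $2$ and $1$. ∎

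**Proof of Corollary 3.1.** We have $\theta_{p,\beta}\le2^\beta\{U(1/p)^\beta+\Pi_\beta(p)/p\}$. With (10), this shows that $\Pi_\beta(p)/(p\,\theta_{p,\beta})$ is bounded above and away from zero. Since $h\to\infty$ in probability, the result follows from Theorem 2.2 and (11). ∎
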